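# Approximating the Ordered Weighted $\ell_1$ Ball with Few Atoms: Sharp Bounds, an Algorithm, and Limits of Conditional Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of the ordered weighted $\ell_1$ (OWL) norm is the convex hull of $3^n-1$ scaled ternary vectors, and $n$ of these atoms represent any point exactly. This paper asks how many are needed if an error $\delta$, measured in the OWL norm itself, is tolerated. We answer with an explicit formula, sharp up to absolute constants for every dimension, weight vector, and accuracy. For OSCAR weights, the number is of order $\min\{n,\log(n/\delta)+\sqrt{\gamma/\delta}\}$, where $\gamma=1-w_n/w_1$. Its maximum over all weights is of order $\delta^{-1/2}\log(1+n\sqrt\delta)$. The error with $k$ atoms thus decays as $k^{-2}$, whereas the approximate Carathéodory theorem offers $k^{-1/2}$. The upper bound is constructive and yields regression solutions with few atoms. We also exhibit a perfectly conditioned OSCAR problem on which no variant of the conditional gradient algorithm converges faster than $k^{-2}$ during its first $n/12$ iterations.

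## I. Introduction

The *ordered weighted $\ell_1$* (OWL) norm [3], [16] penalizes the entries of a vector according to the ranks of their magnitudes. The family includes the $\ell_1$ and $\ell_\infty$ norms, as well as the OSCAR regularizer [4], which groups correlated variables.

Zeng and Figueiredo [17] identified the atoms of the OWL norm and expressed each point of its unit ball through at most $n$ atoms with nested supports. They used these atoms to instantiate the *conditional gradient* (CG) algorithm, which in their experiments was much slower than accelerated projected gradient methods. The required projection can now be computed exactly in $O(n\log n)$ time [6].

CG retains one attraction: its $k$-th iterate combines only $k$ atoms. This raises a question that, to our knowledge, has not been studied: *how well can $k$ OWL atoms approximate an arbitrary point of the ball, and how does the answer depend on the weights?*

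The closest earlier results are approximate Carathéodory theorems. Maurey's sampling argument [13] achieves error $\delta$ with $O(C^2/\delta^2)$ atoms, where $C$ is the type 2 constant of the norm. In $\ell_p$, for $p\ge2$, this gives $O(p/\delta^2)$ [1], which is optimal for general atomic sets [11]. Bounds have also been derived from CG [5] and from discrepancy theory [14]. For OSCAR, $C^2$ is of order $n$, so sampling gains nothing. Rounding the magnitudes to a geometric grid gives $O(\delta^{-1}\log(n/\delta))$ atoms. As shown below, any method that only reuses the atoms of the nested decomposition may need order $\min\{n,1/\delta\}$ of them, which is quadratically worse than the best possible dependence on $\delta$.

This paper contributes the following.

- A formula for the number of atoms, sharp up to absolute constants for all $n$, $\mathbf w$, and $\delta$.
- A polynomial-time halving algorithm that attains it.
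- Two consequences for OWL-constrained regression:
  - every feasible point can be compressed to $k$ atoms, with an increase of order $(\log n/k)^2$ in the residual norm;
  - a lower bound of order $k^{-2}$ holds for all CG variants on an OSCAR ball.

Section II states the formula and evaluates it for particular weights. Section III develops two tools and the algorithm, Section IV treats regression, and Section V concludes. The longer proofs are in the appendices.

### Notation

Vectors and matrices are bold, and $\|\mathbf s\|_0$ is the number of nonzero entries of $\mathbf s$. The *prefix* $\mathbf 1_a$ has ones in its first $a$ positions and zeros elsewhere. A number is *dyadic* if it is an integer power of two. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

## II. The OWL Atoms and How Many Are Needed

### A. The Atomic Formulation

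Let $w_1\ge\dots\ge w_n\ge0$, with $w_1>0$, and let $W_i=w_1+\dots+w_i$. The OWL norm is
$$\Omega(\mathbf x)=\sum_i w_i|x|_{[i]},$$
where $|x|_{[i]}$ is the $i$-th largest magnitude. By the rearrangement inequality, $\Omega(\mathbf x)\ge\sum_iw_i|x_i|$.

By [17, Theorem 1], the unit ball $\mathcal G$ is the convex hull of the atomic set
$$\mathcal A=\bigl\{\mathbf s/W_{\|\mathbf s\|_0}:\ \mathbf s\in\{0,\pm1\}^n\setminus\{\mathbf 0\}\bigr\}.$$
For strictly decreasing positive weights, these are exactly the vertices of $\mathcal G$. Following [17], we use the whole set $\mathcal A$ for all weights. The points built from at most $k$ atoms form the set
$$\mathcal G_k=\Bigl\{\sum_{j=1}^kc_j\mathbf s_j:\ \mathbf s_j\in\{0,\pm1\}^n\setminus\{\mathbf 0\},\ c_j\ge0,\ \sum_jc_jW_{\|\mathbf s_j\|_0}\le1\Bigr\}.$$
Since $\mathcal A=-\mathcal A$, requiring equality in the last constraint would cost at most one more atom.

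Let $\kappa_{\mathbf w}(\delta)$ be the least $k$ such that every $\mathbf x\in\mathcal G$ satisfies $\Omega(\mathbf x-\mathbf z)\le\delta$ for some $\mathbf z\in\mathcal G_k$. A sorted non-negative vector has the nested decomposition $\mathbf x=\sum_i(x_i-x_{i+1})\mathbf 1_i$, with $x_{n+1}=0$. Thus $\kappa_{\mathbf w}(\delta)\le n$.

### B. The Number of Atoms

The answer depends on how the weights crowd together. Define
$$m(\theta,r)=\#\{l:|w_l-\theta|\le r\},\qquad m_i(r)=m(w_i,r),$$
$$\rho_i=\int_0^{w_i}\frac{dr}{\max\{\delta W_i,\ r\,m_i(r)\}}.\tag{1}$$
The upper bound in the next theorem is proved in Section III-C, and the lower bound in Appendix A.

**Theorem 1.** *For every $n$, every weight vector $\mathbf w$, and every $0<\delta\le1/4$,*
$$\kappa_{\mathbf w}(\delta)\asymp\min\Bigl\{n,\ \log\frac{W_n}{\delta W_1}\Bigr\}+\sum_{i=1}^n\min\{1,\rho_i\}.\tag{2}$$

### C. Particular Weights

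For the $\ell_\infty$ norm, (2) gives $\min\{n,\log(1/\delta)\}$. Further cases are evaluated in Appendix B.

**Corollary 1.** *Let $0<\delta\le1/4$.*

*(a) For the OSCAR weights $w_i=\lambda_1+\lambda_2(n-i)$, with $\gamma=1-w_n/w_1$,*
$$\kappa_{\mathbf w}(\delta)\asymp\min\bigl\{n,\ \log(n/\delta)+\sqrt{\gamma/\delta}\bigr\}.$$

*(b) If each of the values $1/d,2/d,\dots,1$ occurs $n/d$ times in $\mathbf w$, and $\delta\le1/(4d^2)$, then*
$$\kappa_{\mathbf w}(\delta)\asymp\min\bigl\{n,\ \log(n/\delta)+d\log(1/(\delta d^2))\bigr\}.$$

*(c) In the worst case,*
$$\max_{\mathbf w}\kappa_{\mathbf w}(\delta)\asymp\delta^{-1/2}\log(1+n\sqrt\delta),$$
*and the weights $w_i=i^{-1/2}$ attain this order.*

The exponent $1/2$ is familiar from piecewise linear approximation of concave functions [15], here of $i\mapsto W_i$. Nested atoms cannot achieve it. Indeed, take $x_i=w_i=n+1-i$ and $k\le n/12$. A combination of $k$ prefixes has at most $k+1$ distinct entries, so it misses half of the entries of $\mathbf x$ by at least $\lfloor n/(12k)\rfloor$. Its relative error is therefore $\gtrsim1/k$.

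## III. Tools and an Optimal Algorithm

### A. The Excess of an Atom

For a ternary vector $\mathbf s$, define the *excess* $e(\mathbf s)=W_{\|\mathbf s\|_0}-\mathbf w^T\mathbf s$, with $e(\mathbf 0)=0$. Prefixes have zero excess. The following lemma measures the cost of departing from a prefix.

**Lemma 1.** *Let $\mathbf s$ be ternary, with $a=\|\mathbf s\|_0\ge1$.*

*(a) $e(\mathbf s)\ge\sum_i|w_i-w_a|\,|s_i-(\mathbf 1_a)_i|$.*

*(b) If $\mathbf s\ge\mathbf 0$, then $e(\mathbf s)\le\sum_i|w_i-w_b|\,|s_i-(\mathbf 1_b)_i|$ for every index $b$.*

*(c) If $\mathbf 1_b\le\mathbf s\le\mathbf 1_{b'}$, then $e(\mathbf s)\le\sum_{b<i\le b'}|w_i-\theta|$ for every real $\theta$.*

*Proof:* For every $\theta$,
$$e(\mathbf s)=\sum_i\bigl[(w_i-\theta)((\mathbf 1_a)_i-s_i)+\theta(|s_i|-s_i)\bigr].$$
With $\theta=w_a$, the first product is non-negative unless $i>a$ and $s_i=-1$. In that case, the bracket equals $w_i+\theta\ge|w_i-\theta|$. This proves (a). For (b), take $\theta=w_b$; replacing $\mathbf 1_a$ by $\mathbf 1_b$ can then only increase the sum. In (c), only the terms with $b<i\le b'$ can be nonzero. ∎

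Given $\mathbf z=\sum_{j\le k}c_j\mathbf s_j$ with $c_j>0$, put
$$\theta_j=w_{\|\mathbf s_j\|_0},\qquad\Theta=\{\theta_1,\dots,\theta_k\},\qquad\bar{\mathbf z}=\sum_jc_j\mathbf 1_{\|\mathbf s_j\|_0}.$$
The vector $\bar{\mathbf z}$ is non-increasing and takes at most $k+1$ values. Lemma 1(a) gives
$$\sum_jc_je(\mathbf s_j)\ge\sum_i\operatorname{dist}(w_i,\Theta)\,|z_i-\bar z_i|.\tag{3}$$

### B. Local Radii

For $T>0$, define
$$q_i(T)=\sup\{r\in[0,w_i]:r\,m_i(r)\le T\},\qquad\sigma_i(T)=q_i(T)/T.$$

**Lemma 2.** *The radii have the following properties.*

*(a) $q_i$ is non-decreasing, $\sigma_i$ is non-increasing, and $\sigma_i\le1$.*

*(b) At most $1/\sigma_i(T)$ indices $l$ satisfy $|w_l-w_i|<q_i(T)$.*

*(c) $|q_l(T)-q_i(T)|\le|w_l-w_i|$.*

*(d) If $q_i(T)<w_i/3$, then the sum of $\sigma_l(T)$ over $\{l:|w_l-w_i|\le2q_i(T)\}$ is at least $1/2$.*

*Proof:* Parts (a) and (b) follow because $m_i$ is non-decreasing and at least one. If $r$ is admissible in the definition of $q_l(T)$, then $\max\{0,r-|w_l-w_i|\}$ is admissible for $q_i(T)$. This gives (c).

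For (d), omit the argument $T$ and start at $p=i$. While some $l$ satisfies $|w_l-w_p|\le q_p$ and $q_l<q_p/2$, replace $p$ by $l$. The process stops, and the distance travelled plus the final radius is at most $2q_i$. At the final index, $q_p\le q_i<w_p$, so right-continuity of $m_p$ gives $q_pm_p(q_p)\ge T$. Each of these $m_p(q_p)$ indices has radius at least $q_p/2$, which proves (d). ∎

Let $S_i(T)$ be the sum of $\sigma_i(T')$ over all dyadic $T'\ge T$. It converges because $\sigma_i(T')\le w_i/T'$. Fubini's theorem and Lemma 2(a) give
$$\rho_i=\int_{\delta W_i}^\infty\sigma_i(T)\frac{dT}{T}\asymp S_i(\delta W_i).\tag{4}$$

### C. Approximation by Halving

Set
$$K=\log_2\frac{W_n}{\delta W_1}+\sum_i\min\{1,S_i(\delta W_i)\},\qquad\mathcal E=\{i:S_i(\delta W_i)>1/12\}.$$
Then $|\mathcal E|\le12K$. The next lemma groups the other indices into cells on which the weights vary little.

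**Lemma 3.** *For each dyadic $T\in[\delta W_1,2W_n]$, the set $U_T=\{a\notin\mathcal E:\delta W_a\le T\}$ can be partitioned into cells such that $e(\mathbf s)\le3T$ whenever $\mathbf s$ is binary, $\mathbf 1_a\le\mathbf s\le\mathbf 1_b$, and $a,b$ lie in one cell. The total number of cells, over all $T$, is $\lesssim K$.*

*Proof:* Fix $T$, write $q_l=q_l(T)$, and let $N$ be the last index with $\delta W_N\le T$. Call $l\le N$ *counted* if $S_l(T)\le1$. Give counted indices mass $\sigma_l(T)$ and the others mass zero. Summed over $T$, the mass of $l$ is at most $\min\{1,S_l(\delta W_l)\}$.

Mark $N$, and mark each index at which the cumulative mass reaches or passes a new multiple of $1/2$. Let $Z$ consist of zero and the weights of the marked indices. Cut $\{1,\dots,N\}$ into intervals so that each marked index stands alone and the weights in each interval share a nearest point of $Z$. Each interval has mass at most one, and their number is $\lesssim1+\text{total mass}$. The cells are their intersections with $U_T$. Summing over $T$ gives the claimed count.

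Let $a\in U_T$. Every $l\le N$ with $|w_l-w_a|\le11q_a$ is counted, since Lemma 2(a) and (c) give $S_l(T)\le12S_a(T)\le1$. We claim that
$$i\le N,\quad|w_i-w_a|\le3q_a\quad\Longrightarrow\quad\operatorname{dist}(w_i,Z)\le3q_i.\tag{5}$$
If $q_i\ge w_i/3$, use $0\in Z$. Otherwise, consider the window in Lemma 2(d). Since $q_i\le4q_a$, its weights are within $11q_a$ of $w_a$. It therefore either contains $N$ or has mass at least $1/2$. In both cases it contains a mark, proving (5).

Now let $a\le b$ lie in a cell with nearest point $\theta\in Z$. By (5), $|w_a-\theta|\le3q_a$ and $|w_b-\theta|\le3q_b$. For $a<i\le b$, the weight $w_i$ lies between $\theta$ and one of $w_a,w_b$. Hence $i$ is counted and, by (5), $|w_i-\theta|\le3T\sigma_i(T)$. Lemma 1(c) finishes the proof. ∎

The algorithm rests on one identity. For $a_1\le\dots\le a_{2p+1}$,
$$\sum_{t=1}^{2p+1}\mathbf 1_{a_t}=\mathbf s+2\sum_{t=1}^p\mathbf 1_{a_{2t}},\qquad\mathbf s=\sum_{t=1}^{2p+1}(-1)^{t+1}\mathbf 1_{a_t}.\tag{6}$$
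Here $\mathbf s$ is binary and $\mathbf 1_{a_1}\le\mathbf s\le\mathbf 1_{a_{2p+1}}$.

Keeping every second element of a sorted list is a classical device [12], as is rounding one binary digit at a time [10], [14]. In those methods, the discarded part is an error. In (6), it is a multiple of a single atom, so it can be kept. The resulting procedure is shown in Fig. 1.

> **Algorithm: Halving**
>
> *Input:* a sorted non-negative $\mathbf x\in\mathcal G$.
>
> 1. Let $T$ be the least dyadic number with $T\ge W_n$, and let $\beta=\delta/(KT)$.
> 2. Round the entries of $\mathbf x$ down to multiples of $\beta$. Write the result as $\hat{\mathbf x}=\beta\sum_t\mathbf 1_{a_t}$, and store the list of sizes $a_t$.
> 3. Output and delete the terms with $a_t\in\mathcal E$, combining equal prefixes.
> 4. While the list is not empty:
>    - (i) output $\beta\mathbf 1_{a_t}$ and delete $a_t$ whenever $\delta W_{a_t}>T$;
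>    - (ii) in each cell of $U_T$ holding a positive even number of list entries, output and delete one term;
>    - (iii) in each occupied cell, apply (6), output $\beta\mathbf s$, and keep only the entries in even positions;
>    - (iv) double $\beta$ and halve $T$.
>
> **Fig. 1.** Approximation of a point of the OWL ball by few atoms.

*Proof of the upper bound in Theorem 1:* By symmetry, we may take $\mathbf x$ sorted and non-negative. The initial rounding gives $\Omega(\mathbf x-\hat{\mathbf x})\le\delta$. The loop ends at the latest in the first round with $T<\delta W_1$, and the output terms $c_j\mathbf s_j$ add up to $\hat{\mathbf x}$.

Line 3 outputs at most $12K$ terms. Each term from step (i) has inner product with $\mathbf w$ greater than $1/K$. Since all terms are non-negative and $\mathbf w^T\hat{\mathbf x}\le1$, there are at most $K$ of these in total. Steps (ii) and (iii) output $\lesssim K$ terms, by Lemma 3.

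Only step (iii) produces excess, and each of its terms has $\beta e(\mathbf s)\le3\beta T=3\delta/K$. Thus, for an absolute constant $C$,
$$\sum_jc_jW_{\|\mathbf s_j\|_0}=\mathbf w^T\hat{\mathbf x}+\sum_jc_je(\mathbf s_j)\le1+C\delta.$$
The point $\hat{\mathbf x}/(1+C\delta)$ belongs to $\mathcal G_k$ with $k\lesssim K$, and is within $(1+C)\delta$ of $\mathbf x$. Replacing $\delta$ by $\delta/(1+C)$ changes $K$ by at most a constant factor, by (1) and (4). Together with $\kappa_{\mathbf w}(\delta)\le n$, this proves the bound. ∎

If the list is stored through its multiplicities, the number of operations is polynomial in $n$ and $\log(1/\delta)$.

## IV. Consequences for OWL-Regularized Regression

Consider the Ivanov formulation studied in [17],
$$\min_{\mathbf x}\ f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf{Hx}\|_2^2\quad\text{subject to}\quad\Omega(\mathbf x)\le\varepsilon,\tag{7}$$
with a solution $\mathbf x^*$. Let $\Gamma=\varepsilon\max_{\mathbf a\in\mathcal A}\|\mathbf{Ha}\|_2$. The standard guarantee for CG is $f(\mathbf x_k)-f(\mathbf x^*)\le8\Gamma^2/(k+2)$ [8].

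### A. Solutions with Few Atoms

**Corollary 2.** *For every feasible $\mathbf x$ and every $k\ge1$, one can compute in polynomial time a point $\mathbf z\in\varepsilon\mathcal G_k$ with*
$$\|\mathbf y-\mathbf{Hz}\|_2\le\|\mathbf y-\mathbf{Hx}\|_2+C\,\Gamma\,\frac{\log^2(2n)}{k^2},$$
*where $C$ is absolute. For OSCAR weights and $k\ge C\log(2n)$, the factor $\log^2(2n)$ can be omitted.*

*Proof:* We have $\|\mathbf{Hv}\|_2\le\Gamma\,\Omega(\mathbf v)/\varepsilon$ for all $\mathbf v$. Apply the algorithm to $\mathbf x/\varepsilon$, choosing $\delta$ from Corollary 1(c) or 1(a). If $k$ is too small to allow $\delta\le1/4$, take $\mathbf z=\mathbf 0$. ∎

For OSCAR, with $k$ in this range, $k$ atoms thus achieve an objective error
$$\lesssim\ \Gamma\|\mathbf y-\mathbf{Hx}^*\|_2\,k^{-2}+\Gamma^2k^{-4}.$$
The compression can be applied to the output of an accelerated projected gradient method [2], so a solution with few atoms does not require running CG.

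### B. A Lower Bound for Conditional Gradient

Started at the origin, CG has its $k$-th iterate in $\varepsilon\mathcal G_k$. So do its away-step, pairwise, and fully corrective variants, which converge linearly on polytopes for strongly convex objectives [9]. The following theorem, proved in Appendix C, limits all of them.

**Theorem 2.** *In (7), let $w_i=n+1-i$, $\mathbf H=\mathbf I$, $\mathbf y=2\mathbf w$, and $\varepsilon=\|\mathbf w\|_2^2$. For $1\le k\le n/12$,*
$$\min_{\mathbf z\in\varepsilon\mathcal G_k}\frac{f(\mathbf z)-f(\mathbf x^*)}{f(\mathbf 0)-f(\mathbf x^*)}\asymp\frac1{k^2}.$$

A single projected gradient step solves this problem. A gap of the kind observed in [17] can therefore persist under any choice of step sizes or corrective steps.

## V. Conclusions

We have determined how many atoms are needed to approximate the points of an OWL ball.

- Formula (2) gives this number up to absolute constants, for all weights, dimensions, and accuracies $\delta\le1/4$.
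- A halving algorithm attains it, using atoms outside the nested decomposition.
- In regression, $k$ atoms suffice for an error of order $k^{-2}$, up to logarithms. No CG variant can improve this exponent uniformly in the dimension.

The constants have not been optimized. It remains open whether a standard CG variant attains the rate $k^{-2}$ on OSCAR balls for general well-conditioned designs.

## Appendix A: Proof of the Lower Bound in Theorem 1

Assume $n\ge2$, the case $n=1$ being trivial, and let $k=\kappa_{\mathbf w}(\delta)$. By homogeneity, every $\mathbf x\ne\mathbf 0$ has an approximation $\mathbf z=\sum_jc_j\mathbf s_j$, with at most $k$ terms and $c_j>0$, such that
$$\sum_jc_jW_{\|\mathbf s_j\|_0}\le\Omega(\mathbf x),\qquad\Omega(\mathbf x-\mathbf z)\le\delta\,\Omega(\mathbf x).$$
Consequently,
$$\sum_jc_je(\mathbf s_j)+\sum_iw_i|x_i-z_i|\le\Omega(\mathbf x)-\mathbf w^T\mathbf x+2\delta\,\Omega(\mathbf x).\tag{8}$$
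Define
$$\ell_i=\sigma_i(\delta W_i),\qquad\Lambda=\sum_i\ell_i,\qquad R=\sum_iw_i/W_i.$$
We first bound the logarithmic term of (2), $R$, and $\Lambda$ by multiples of $k$. The rest of (2) is handled by a coding argument: an approximation with few atoms would give a short description of the digits of a random vector.

### Step 1: The logarithmic term

Take $x_i=1/(RW_i)$, so that $\Omega(\mathbf x)=1$. The sum of $w_i/\sqrt{W_i}$ over any $a$ indices is at most its sum over the first $a$ indices, which is at most $2\sqrt{W_a}$. Hence
$$\frac34\le\sum_iw_i\min\{x_i,|z_i|\}\le\sum_j\sum_iw_i\sqrt{x_ic_j}\,|s_{ji}|\le2\sum_j\sqrt{c_jW_{\|\mathbf s_j\|_0}/R}\le2\sqrt{k/R}.$$
Thus $R\le8k$. Since $W_i\le2W_{i-1}$, we also have $\ln(W_n/W_1)\le2R\lesssim k$.

Next, $\mathcal G_k$ is a union of at most $3^{nk}$ images of a $k$-dimensional simplex. Each has a $\delta$-net in the norm $\Omega$ of size at most $(3/\delta)^k$. The $2\delta$-balls around these points cover $\mathcal G$, so comparing volumes gives
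$$3^{nk}(3/\delta)^k\ge(2\delta)^{-n}.$$
Therefore $k\gtrsim\min\{n,\log(1/\delta)\}$, and the first term of (2) is $\lesssim k$.

### Step 2: The bound $\Lambda\lesssim k$

Define the decreasing vector $\mathbf u$ by
$$u_i-u_{i+1}=\frac{\ell_i+w_i/W_i}{W_i},\qquad u_{n+1}=0.$$
Then $\Omega(\mathbf u)=\mathbf w^T\mathbf u=\Lambda+R$. Let $\mathbf z$ approximate $\mathbf u$, and write $q_i=q_i(\delta W_i)$ in this step.

By Step 1, the indices can be split into $O(k)$ intervals, on each of which $W_i$ varies by a factor of at most two, $\bar{\mathbf z}$ is constant, and the weights share a nearest point of $\Theta$. In each interval, set aside two kinds of indices.

- *Those with $\operatorname{dist}(w_i,\Theta)<q_i/2$.* Let $p$ have the largest radius among them. They all satisfy $|w_i-w_p|<q_p$ and $\ell_i\le2\ell_p$. By Lemma 2(b), their $\ell_i$ add up to at most $2$.
- *Those with $W_i|u_i-\bar z_i|\le8$.* If $a$ and $b$ are the first and last of them, then $\sum_{a\le l<b}\ell_l\le2W_a(u_a-u_b)\le32$. Their $\ell_i$ add up to at most $33$.

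Every other index satisfies
$$\operatorname{dist}(w_i,\Theta)|z_i-\bar z_i|+w_i|u_i-z_i|\ge\tfrac12q_i|u_i-\bar z_i|\ge4\delta\ell_i.$$
By (3) and (8), $4(\Lambda-O(k))\le2(\Lambda+R)$. Hence $\Lambda\lesssim k$.

### Step 3: Choosing pairs of coordinates

For each $i$, let $i'\in\{i-1,i+1\}$ minimize $g_i=|w_i-w_{i'}|$. Call $i$ *eligible* if $q_i(\delta W_i)<w_i/3$ and some dyadic $T$ satisfies
$$T\ge\delta W_i,\qquad q_i(T)\ge8g_i,\qquad S_i(T)\le1.$$
In that case, let $T_i$ be the least such $T$, and put $d_i=S_i(T_i)\le1$. Otherwise put $d_i=0$. We claim that
$$\min\{1,S_i(\delta W_i)\}\le16\ell_i+d_i.\tag{9}$$

If $q_i(\delta W_i)\ge w_i/3$, then $S_i(\delta W_i)\le6\ell_i$. Otherwise, $q_i(\delta W_i)\ge\min\{\delta W_i,g_i\}$, because $m_i(r)=1$ for $r<g_i$. So either $\ell_i=1$, and (9) holds, or $g_i\le q_i(\delta W_i)$.

In the latter case, the terms of $S_i(\delta W_i)$ with $q_i(T)<8g_i$ add up to at most $16\ell_i$. The others form a tail of the series. If their sum is at most one, it equals $d_i$. If not, $1<d_i+\sigma_i(T_i/2)\le d_i+\ell_i$. This proves (9).

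Split the eligible indices by the parity of $i$ and the sign of $i'-i$. One of the four classes, called $I$, carries at least a quarter of $\sum_id_i$, and its pairs $\{i,i'\}$ are disjoint. By (4), (9), and Step 2, it remains to prove
$$\sum_{i\in I}d_i\lesssim k.\tag{10}$$

### Step 4: A random vector

For $i\in I$, let $\{a,\dots,b\}=\{l:|w_l-w_i|\le2q_i(\delta W_i)\}$. Then
$$u_a-u_{b+1}\ge1/(8W_i).$$
If $W_b\le2W_i$, this follows from Lemma 2(d), since $\ell_l\ge\sigma_l(\delta W_i)/2$ throughout the window. Otherwise it follows from $\sum_{i<l\le b}w_l/W_l^2\ge\frac12(1/W_i-1/W_b)$.

We can thus fix an interval of length $\Delta_i=\delta/(8T_i)$ that contains $u_i$ and lies in $[u_{b+1},u_a]$. Draw $x_i$ uniformly from it, independently for $i\in I$. Put $x_i=u_i$ for $i\notin I$.

Since $0\le x_i\le u_i+1/(8W_i)$, we have $\Omega(\mathbf x)\le\Lambda+2R\lesssim k$. Moreover, $\Omega(\mathbf x)-\mathbf w^T\mathbf x$ is the integral, over $t>0$, of the excess of the indicator of $\{l:x_l>t\}$. Compare this indicator with the prefix of length $N(t)=\#\{l:u_l>t\}$. They differ at $i$ only for $t$ between $x_i$ and $u_i$, and then $a\le N(t)\le b$. Lemma 1(b) gives
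$$\Omega(\mathbf x)-\mathbf w^T\mathbf x\le\sum_{i\in I}2q_i(\delta W_i)\Delta_i\le\delta\Lambda/4.$$
The right side of (8) is therefore $\lesssim\delta k$ for every outcome.

Fix an outcome and an approximation of it. For $i\in I$, let $t_{ij}=s_{ji}-s_{ji'}$, and let $D_{ij}$ be the distance from $\theta_j$ to the segment between $w_i$ and $w_{i'}$. Define
$$E_i=w_i\Bigl|x_i-u_{i'}-\sum_jc_jt_{ij}\Bigr|+\sum_{j:\,t_{ij}\ne0}c_jD_{ij}.$$
If $t_{ij}\ne0$ and $D_{ij}>0$, then $\mathbf s_j$ differs from $\mathbf 1_{\|\mathbf s_j\|_0}$ at $i$ or at $i'$. Also, $x_{i'}=u_{i'}$ and $w_{i'}\ge7w_i/8$. As the pairs are disjoint, Lemma 1(a) and (8) yield
$$\sum_{i\in I}E_i\lesssim\delta k.\tag{11}$$

### Step 5: The digits to be described

For $M\in\{1,2,4,\dots\}$ and $i\in I$, let $B_i(M)$ count the dyadic $T\ge T_i$ with $\sigma_i(T)\ge1/M$. Let $I_M=\{i\in I:B_i(M)\ge1\}$. Summing geometric series gives
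$$d_i\le\sum_M\frac{B_i(M)}M\le2d_i\le2,\qquad\sum_M\frac{|I_M|}M\le2\Lambda.\tag{12}$$

Fix $M$. For $i\in I_M$, let $T_i^*$ be the largest $T$ counted by $B_i(M)$, and put
$$r_i=q_i(T_i^*),\qquad h_i=2^{-B_i(M)}\Delta_i=\frac{\delta}{16T_i^*}.$$
By Lemma 2(a), $1/M\le r_i/T_i^*<2/M$. Thus $h_i\asymp\delta/(Mr_i)$. Also, $8g_i\le r_i\le w_i$, so Lemma 2(b) gives
$$D_{ij}\le r_i/8\quad\Longrightarrow\quad|w_i-\theta_j|\le r_i/4\ \text{ and }\ m(\theta_j,r_i/2)\le M.\tag{13}$$

Let $X_M$ consist of the first $B_i(M)$ binary digits of the position of $x_i$ in its interval, for all $i\in I_M$. These are $\sum_iB_i(M)$ independent fair bits.

Two summation bounds will be needed. Put $\alpha_j=\delta/(Mc_j)$. For $p>0$, define $\varphi_j(M,p)=m(\theta_j,p\alpha_j)$ if this number is at most $M$, and $\varphi_j(M,p)=0$ otherwise. Let $L(v)=1+\log_2v$ for $v\ge1$, and $L(v)=0$ for $0\le v<1$. Then
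$$\sum_M\frac{\varphi_j(M,p)}M\le2,\qquad\sum_M\frac{L(Mv)}M\lesssim v.\tag{14}$$
For the first bound, $m(\theta_j,p\alpha_j)$ is non-increasing in $M$. If $M_0$ is the first value for which it is at most $M$, then $\varphi_j$ vanishes before $M_0$ and is at most $M_0$ from there on. The second bound holds because the sum of $L(t)/t$ along any geometric sequence of ratio two is bounded by an absolute constant.

### Step 6: A short description of $X_M$

The decoder knows all the non-random objects defined above, but nothing about the approximation. An integer $v$ is sent by a prefix code with $O(1+\log(1+|v|))$ bits [7].

Call $(i,j)$ *listed* if $i\in I_M$, $t_{ij}\ne0$, and $\max\{D_{ij},\alpha_j\}\le r_i/8$. The indices listed for $j$ form at most two *records*, according to whether $w_i>\theta_j$. Order each record by moving away from $\theta_j$. The description has three parts.

**Part 1: The records.** For each $i\in I_M$, send in unary the number of records starting at $i$. This takes at most $|I_M|+2k$ bits. For each record, send its direction, the gaps between its successive indices, the values $t_{ij}$, and continuation flags. An entry with gap $v$ costs $O(1+\log v)$ bits; the first entry is assigned gap one.

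Give a listed entry the least dyadic scale $p\ge\max\{1,D_{ij}/\alpha_j\}$. Then $p\alpha_j\le r_i/4$. All indices strictly between this entry and the start of its record have weights within $D_{ij}$ of $\theta_j$. By (13), the gaps of the entries of scale $p$ in a record therefore add up to at most $\varphi_j(M,p)+2$.

For $p=1$, use $1+\log v\lesssim v$. For $p\ge2$, use
$$1+\log v\lesssim\log p+v/p\lesssim L(D_{ij}/\alpha_j)+v/p.$$
The length of Part 1 is thus
$$\lesssim\ |I_M|+k+\sum_j\sum_{\text{dyadic }p\ge1}\frac{\varphi_j(M,p)}p+\sum_{(i,j)\text{ listed}}L(D_{ij}/\alpha_j).\tag{15}$$

**Part 2: The coefficients.** For a record of atom $j$, let $\Delta_l$ be the largest $\Delta_i$, and $h_b$ the smallest $h_i$, among its indices. Send the integer $\lfloor(c_j\bmod\Delta_l)/h_b\rfloor$. The ratios of the $\Delta_i$ are dyadic, so this determines $c_j$ modulo $\Delta_i$, to within $h_i$, for every $i$ in the record.

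To bound the integer, define $\psi(i)=\max\{|w_i-\theta_j|,q_i(T_i)\}$ for $i\in I$. Let $o=o(j)$ minimize $\psi$; this index does not depend on $M$. If $\psi(l)\le2q_l(T_l)$, then $\Delta_l\lesssim\delta/\psi(l)$. Otherwise $D_{lj}\ge\psi(l)/2$, and $c_j\le\delta/\alpha_j\le2(D_{lj}/\alpha_j)\delta/\psi(l)$. In either case,
$$\frac{\min\{c_j,\Delta_l\}}{h_b}\lesssim M\Bigl(1+\frac{D_{lj}}{\alpha_j}\Bigr)\frac{r_b}{\psi(o)}.$$

If $\psi(o)\le r_b/4$, then $|w_o-w_b|\le r_b/2$ by (13). Lemma 2(c) gives $q_o(T_b^*)\ge r_b/2$, and so $\sigma_o(T_b^*)\ge1/(2M)$. Since $q_o(T_o)\le\psi(o)$, Lemma 2(a) gives $T_b^*/T_o\ge r_b/(2\psi(o))$. Hence, in all cases,
$$\log_2(r_b/\psi(o))\le2+B_o(2M).$$
The length of Part 2 is therefore
$$\lesssim\ \sum_j\bigl[1+\log M+B_{o(j)}(2M)\bigr]+\sum_{(i,j)\text{ listed}}L(D_{ij}/\alpha_j).\tag{16}$$

**Part 3: The corrections.** For $i\in I_M$, the decoder estimates $x_i$ modulo $\Delta_i$ by adding to $u_{i'}$ the listed terms $t_{ij}c_j$, with the transmitted coefficients. In units of $h_i$, the error has three sources.

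- The approximation error and the terms with $D_{ij}>r_i/8$ contribute $\lesssim E_i/(r_ih_i)\asymp ME_i/\delta$.
- The truncated coefficients contribute at most two per listed pair. The total number of listed pairs is at most the length of Part 1.
- Each remaining term has $D_{ij}\le r_i/8<\alpha_j$, and contributes $\lesssim r_i/\alpha_j$.

For a term of the last kind, choose the dyadic $p$ with $r_i/4<p\alpha_j\le r_i/2$. Then $p\le2$ and $r_i/\alpha_j<4p$. By (13), at most $\varphi_j(M,p)$ indices $i$ give rise to the same pair $(j,p)$.

For each $i\in I_M$, send the integer that corrects the estimated digits modulo $2^{B_i(M)}$. The decoder now knows $X_M$. The length of Part 3 is at most a constant times the sum of (15) and
$$\sum_{i\in I}L(ME_i/\delta)+\sum_j\sum_{\text{dyadic }p\le2}p\,\varphi_j(M,p).\tag{17}$$

### Step 7: Comparing length and entropy

Let $\operatorname{len}(X_M)$ be the length of the shortest description of $X_M$ in this format. Divide (15)–(17) by $M$ and sum over $M$, recalling that $D_{ij}/\alpha_j=Mc_jD_{ij}/\delta$. By (11), (12), (14), and Step 2, every outcome satisfies
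$$\sum_M\frac{\operatorname{len}(X_M)}M\lesssim\Lambda+k+\frac1\delta\sum_{i\in I}E_i\lesssim k.$$
The format is prefix-free, so the expectation of $\operatorname{len}(X_M)$ is at least the entropy $\sum_iB_i(M)$. Taking expectations and using (12) proves (10), and with it the theorem. ∎

## Appendix B: Proof of Corollary 1

It follows from (1) that, for $0<r\le w_i$,
$$\rho_i\ge\min\{r/(\delta W_i),\ 1/m_i(r)\}.\tag{18}$$

*(a)* Assume $n\ge2$ and $w_1=1$. Then $i/2\le W_i\le i$, so the first term of (2) is of order $\min\{n,\log(n/\delta)\}$. For $\gamma>0$,
$$\min\{n,rn/(2\gamma)\}\le m_i(r)\le1+2rn/\gamma.$$
Inserting the lower estimate in (1) gives
$$\rho_i\lesssim\frac{1+\log(n/(\delta i))}n+\sqrt{\frac\gamma{\delta in}},$$
which also holds for $\gamma=0$. These bounds sum to $O(\log(1/\delta)+\sqrt{\gamma/\delta})$. Conversely, for $i\le(n+1)/2$, taking $r=\sqrt{\gamma\delta}\le w_i$ in (18) gives $\rho_i\gtrsim\min\{1,\sqrt{\gamma/\delta}/n\}$.

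*(b)* Again $i/2\le W_i\le i$. Here $m_i(r)=n/d$ for $r<1/d$, and $m_i(r)\ge rn$ for $r\le1$. Integration gives
$$\frac dn\log\frac1{\delta d^2}\lesssim\rho_i\lesssim\frac dn\Bigl(1+\log\frac n{\delta d^2i}\Bigr).$$
Substituting in (2) proves the claim.

*(c)* For the upper bound, we may assume $n\ge\delta^{-1/2}$. Consider a block of indices $N\le i<2N$ with $w_N>0$. In this block, $W_i\ge Nw_N$. For $r\le w_N$, covering $[0,w_N]$ by intervals of length $r$ shows that the sum of $1/m_i(r)$ over the block is at most $2w_N/r$. Therefore
$$\sum_{N\le i<2N}\rho_i\le\int_0^{w_N}\min\Bigl\{\frac1{\delta w_N},\frac{2w_N}{r^2}\Bigr\}dr\lesssim\delta^{-1/2}.$$
The indices below $\delta^{-1/2}$ contribute at most $\delta^{-1/2}$ to (2). The others are covered by $O(\log(1+n\sqrt\delta))$ blocks. The first term of (2) is at most $\log(n/\delta)$, which is within the claimed bound.

For $w_i=i^{-1/2}$, take $r=\sqrt\delta\,w_i$. Then $W_i\le2\sqrt i$ and $m_i(r)\lesssim1+i\sqrt\delta$, so (18) gives $\rho_i\gtrsim1/(1+i\sqrt\delta)$. Summing over $i$ proves the lower bound. ∎

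## Appendix C: Proof of Theorem 2

For every $\mathbf z$,
$$f(\mathbf z)-f(\mathbf w)=\tfrac12\|\mathbf z-\mathbf w\|_2^2+\varepsilon-\mathbf w^T\mathbf z.\tag{19}$$
Thus $\mathbf x^*=\mathbf w$, and $f(\mathbf 0)-f(\mathbf x^*)=\frac32\|\mathbf w\|_2^2\asymp n^3$.

Let $\mathbf z\in\varepsilon\mathcal G_k$ be nonzero, the case $\mathbf z=\mathbf 0$ being trivial. Since $\varepsilon-\mathbf w^T\mathbf z\ge\sum_jc_je(\mathbf s_j)$, (3) and (19) give
$$f(\mathbf z)-f(\mathbf x^*)\ge\sum_i\Bigl[\tfrac12(z_i-w_i)^2+\operatorname{dist}(w_i,\Theta)|z_i-\bar z_i|\Bigr].$$
Put $d=\lfloor n/(12k)\rfloor\ge n/(24k)$. The set $\Theta$ and the values of $\bar{\mathbf z}$ comprise at most $3k$ numbers. Each is at distance less than $d$ from at most $2d$ weights. Hence at least $n/2$ weights are at distance at least $d$ from all of them. For each such weight, the bracket is at least
$$d|z_i-w_i|-\tfrac12d^2+d|z_i-\bar z_i|\ge\tfrac12d^2.$$
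The objective error is therefore at least $nd^2/4\gtrsim n^3/k^2$.

Conversely, obtain $\mathbf z$ by averaging $\mathbf w$ over $k$ consecutive blocks of length at most $\lceil n/k\rceil$. Its nested decomposition has $k$ terms, and $\Omega(\mathbf z)=\|\mathbf z\|_2^2\le\varepsilon$. By (19), its objective error is $\frac32\|\mathbf w-\mathbf z\|_2^2\lesssim n^3/k^2$. ∎
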